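# MULTIUSER OPTIMIZATION WITH UNCOORDINATED STEPLENGTHS: THE EXACT CONVERGENCE REGION UNDER SMALL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regularized primal-dual method of Koshal, Nedić and Shanbhag, user $i$ holds a constant steplength $\alpha_i$ and a regularization parameter $\nu_i$, and the multipliers are updated with steplength $\tau$ and regularization parameter $\epsilon$. The original convergence theorem requires nearly equal steplengths. We determine how much coordination is needed for convex problems with compact convex user sets, nonlinear coupling constraints and globally Lipschitz gradients. Let $M$ bound the constraint Jacobian, and let $L$ and $L'$ be the gradient Lipschitz constants of the objective and of the multiplier-weighted constraints. Suppose that, for some $\delta\in(0,1)$, we have $\alpha_i(L+2L')\le 2-\delta$ and the products $\alpha_i\nu_i$ and $\tau\epsilon$ are at most $c_0\delta^3$, where $c_0$ is an absolute constant that we do not compute. Then the method converges on every such problem if and only if $M^2<\nu_i/\tau+\epsilon/\alpha_i-\nu_i\epsilon$ for each user $i$. In this regime we also determine the distance from the worst-case linear rate to 1, within a factor $1-\delta$. A second theorem, with explicit constants and only the original assumptions, covers all steplengths for which the original theorem gives a contraction and allows arbitrary ratios between them. A periodic orbit shows that the smallness requirement in the exact criterion cannot be dropped.

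## 1. Introduction.

This paper concerns convex problems in which $N$ users, each controlling a vector $x_i\in X_i$, are coupled by a joint cost $c$ and by shared constraints:

$$
\begin{aligned}
\text{minimize}\quad & f(x)\triangleq\sum_{i=1}^N f_i(x_i)+c(x)\\
\text{subject to}\quad & d_j(x)\le0,\quad j=1,\dots,m,\qquad x\in X\triangleq X_1\times\dots\times X_N .
\end{aligned}\tag{1.1}
$$

Let $\mathcal L(x,\lambda)=f(x)+\lambda^Td(x)$. Koshal, Nedić and Shanbhag [10] regularize this Lagrangian in both variables and seek its saddle point by the distributed iteration

$$
\begin{aligned}
x_i^{k+1}&=\Pi_{X_i}\big(x_i^k-\alpha_i(\nabla_{x_i}\mathcal L(x^k,\lambda^k)+\nu_ix_i^k)\big),\\
\lambda^{k+1}&=\Pi_{\mathcal D}\big(\lambda^k+\tau(d(x^k)-\epsilon\lambda^k)\big),
\end{aligned}\tag{1.2}
$$

where $\mathcal D$ is a compact convex set of multipliers and all parameters are positive. In a large network the parameters are set by different parties, so it matters which combinations are safe.

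The main result of [10], Theorem 3.5, bounds the one-step Euclidean contraction factor of (1.2) when $\nu_i=\nu$, and Corollary 3.9 there extends it to unequal $\nu_i$. Let $\mu=\min\{\nu,\epsilon\}$, and let $L_\Phi$ be the Lipschitz constant given in [10] for the regularized primal-dual map. The bound is below 1 only if

$$
\max\{\alpha_{\max},\tau\}<\frac{2\mu}{L_\Phi^2}\qquad\text{and}\qquad\frac{\alpha_{\max}}{\alpha_{\min}}<1+\frac{\mu}{L_\Phi}.\tag{1.3}
$$

Accurate solutions call for small regularization, and then (1.3) forces the steplengths to be both very small and almost identical.

Our main result replaces (1.3) by a necessary and sufficient condition in the regime of small regularization. Let $M$ bound $\|\nabla d\|$ on $X$, and define

$$
\rho_*=\max_{1\le i\le N}\max\Big\{1-\alpha_i\nu_i,\ \ 1-\tau\epsilon,\ \ \sqrt{(1-\alpha_i\nu_i)(1-\tau\epsilon)+\alpha_i\tau M^2}\Big\}.\tag{1.4}
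$$

Assume that the gradients are globally Lipschitz, that the $\alpha_i$ satisfy a gradient-descent type bound with margin $\delta$, and that $\alpha_i\nu_i,\tau\epsilon\le c_0\delta^3$. We show that if $\rho_*<1$, then (1.2) converges globally with linear rate $1-(1-\delta)(1-\rho_*)$, and no rate below $\rho_*$ holds for all problems. If $\rho_*\ge1$, the method can fail. The exact condition for convergence on all problems is therefore

$$
M^2<\frac{\nu_i}{\tau}+\frac{\epsilon}{\alpha_i}-\nu_i\epsilon\qquad\text{for }i=1,\dots,N.\tag{1.5}
$$

User $i$ can check its inequality without knowing the parameters of any other user. Necessity comes from a $2\times2$ matrix. The substance of the result is that projections, nonlinear constraints and interactions among dissimilar users do not shrink the region.

Later work on iterations of this type has produced sufficient conditions and bounds for tuned steplengths. Closest to our setting, Latafat and Patrinos [11] treat a proximal version with linear coupling, individual steplengths and delays. Without delays, their Assumption 4 asks for a bound of the type $\tau\lesssim\nu/M^2$ *and* a bound of the type $\alpha_i\lesssim\epsilon/M^2$. In (1.5), either one is enough. Lee, Cho and Yun [12] find the order of the optimally tuned complexity of simultaneous descent-ascent on unconstrained strongly convex-concave problems. Their upper bound uses steplengths balanced by $\alpha\nu=\tau\epsilon$. Zamani, Abbaszadehpeivasti and de Klerk [17] give a bound that is exact for one iteration on a class of such problems. For linear equality constraints, with neither projections nor dual regularization, Alghunaim and Sayed [1, Corollary 1] allow $\tau\le\nu/(2M^2)$. Asynchronous variants are studied in [7, 9], and heterogeneous steplengths for quadratic programs in [2]. To our knowledge, no exact convergence region for (1.2) was previously known.

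Our proof uses the stability multipliers of Zames and Falb [18] and Willems and Brockett [16]. These were brought to the analysis of optimization methods in [13], and noncausal versions for exponential rates appear in [5, 19]. In that literature, the assertion that linear instances are the worst ones is called the Kalman conjecture, and it is false in general [8]. The difficulty here is that different users can be on the verge of instability at different frequencies, so the multipliers need a prescribed phase on a whole interval. The construction of such multipliers, in a form compatible with nonlinear constraints, is the new ingredient.

The remainder is arranged as follows. Section 2 states the assumptions and derives the error recursion. Section 3 gives an explicit sufficient condition under the assumptions of [10]. Section 4 proves the main theorem and its converse. Section 5 discusses two examples, and Section 6 concludes. A Fourier estimate is deferred to the appendix.

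We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Hermitian inner product and norm, and the spectral norm for matrices. For $s=(s_1,\dots,s_N)$ and a block vector $u$, we write $su=(s_iu_i)_i$ and $\|u\|_s^2=\sum_is_i\|u_i\|^2$. The letter $C$ denotes absolute constants that may change from line to line, and $\mathrm i=\sqrt{-1}$.

## 2. Problem Formulation.

We work under the following conditions.

**Assumption 1.** *The sets $X_i$ are nonempty, compact and convex. The functions $f$ and $d_j$ are convex and continuously differentiable on $\mathbb R^n$, and the Slater condition holds. The set $\mathcal D\subset\mathbb R^m_+$ is compact and convex, and it contains the optimal multipliers of (1.1) with $\frac12\sum_i\nu_i\|x_i\|^2$ added to the objective.*

**Assumption 2.** *There are constants $M>0$ and $L,L'\ge0$ such that, over $X$, we have $\|\nabla d\|\le M$, the map $\nabla f$ is $L$-Lipschitz, and $\nabla(\lambda^Td)$ is $L'$-Lipschitz for every $\lambda\in\mathcal D$.*

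These hold under the assumptions of [10], with $M=M_d$ and $L'=M_\nu L_d$ in the notation used there. For affine constraints, $L'=0$. Section 4 needs one further condition.

**Assumption 3.** *The two Lipschitz bounds of Assumption 2 hold on all of $\mathbb R^n$.*

Let $z^*=(x^*,\lambda^*)$ be the unique saddle point of $\mathcal L(x,\lambda)+\frac12\sum_i\nu_i\|x_i\|^2-\frac\epsilon2\|\lambda\|^2$ over $X\times\mathcal D$. Its suboptimality and infeasibility for (1.1) are estimated in [10, Section 3]. Let $z^k=(x^k,\lambda^k)$ be generated by (1.2) from $z^0\in X\times\mathcal D$. As in [11, 12], we scale the errors by the steplengths:

$$
u_i=\frac{x_i-x_i^*}{\sqrt{\alpha_i}},\qquad y=\frac{\lambda-\lambda^*}{\sqrt\tau},\qquad \mathcal E_k=\big(\|u^k\|^2+\|y^k\|^2\big)^{1/2}.
$$

We also set

$$
a_i=\alpha_i\nu_i,\qquad b=\tau\epsilon,\qquad p_i=1-a_i,\qquad r=1-b,\qquad s_i=\alpha_i\tau M^2 .
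$$

The variable $u$ ranges over a product $\mathcal U$ of convex sets, each containing the origin. Put $w(u)=\sqrt\tau\,(d(x)-d(x^*))$ and $w^k=w(u^k)$, and let $A$ be the Jacobian of $w$ at $0$. Then

$$
\|w(u)-w(u')\|\le\|u-u'\|_s\quad(u,u'\in\mathcal U),\qquad\|Au\|\le\|u\|_s\quad(u\in\mathbb R^n).\tag{2.1}
$$

For a convex function $\phi$, let $\mathcal B_\phi(x',x)=\phi(x')-\phi(x)-\nabla\phi(x)^T(x'-x)$. Define

$$
F(u)=\mathcal B_{\mathcal L(\cdot,\lambda^*)}(x,x^*)\ge0,\qquad\phi_k(u)=F(u)+\langle y^k,w(u)\rangle,\qquad G^k=\nabla\phi_k(u^k).
$$

The function $\phi_k$ differs from $\mathcal L(x,\lambda^k)$ by an affine function. Hence it is convex, and $\phi_k(0)=0$. Subtracting the fixed-point equations of $z^*$ from (1.2) gives

$$
u^{k+1}-pu^k+G^k+n^{k+1}=0,\qquad y^{k+1}-ry^k-w^k+\tilde n^{k+1}=0.\tag{2.2}
$$

Here $n^k=\pi^k-\pi^*$, where $\pi^k$ and $\pi^*$ are outer normals to $\mathcal U$ at $u^k$ and at $0$. The vector $\tilde n^k$ has the same form for the scaled dual set. In particular, $\langle n^k,u^k\rangle\ge0$ and $\langle\tilde n^k,y^k\rangle\ge0$ for $k\ge1$.

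## 3. An Explicit Steplength Condition.

In this section we remove the restriction on steplength ratios by an elementary argument. The Lyapunov function contains a primal-dual cross term, a device familiar from [3]. We adapt it to each user by splitting the constraint map into two parts.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Suppose that $\tau\epsilon<1$, that $\alpha_i(L+L'+\nu_i)\le1$ for all $i$, and that*

$$
\kappa\triangleq\max_i\frac{\sqrt2\,M}{\sqrt{\nu_i(1/\tau-\epsilon)}+\sqrt{\epsilon(1/\alpha_i-L-L'-\nu_i)}}<1 .
$$

*Then, with $\gamma_0=\min\{a_1,\dots,a_N,b\}$,*

$$
\mathcal E_k\le\sqrt6\,e^{-(1-\kappa)\gamma_0k}\,\mathcal E_0\qquad\text{for all }k\ge0 .
$$

*Proof.* Let $t_i=p_i-\alpha_i(L+L')\ge0$. We omit the index $k$, mark the index $k+1$ by $+$, and write $\Delta u=u^+-u$ and $\Delta y=y^+-y$. Convexity gives $\langle G,u\rangle\ge\phi_k(u)$. The descent lemma and $F\ge0$ then yield

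$$
\langle G,u^+\rangle\ge\langle y,w^+\rangle-\tfrac12\|\Delta u\|^2_{p-t}.
$$

Take inner products of the equations in (2.2) with $2u^+$ and $2y^+$, and add. With $\Sigma=\|u\|_a^2+\|u^+\|_a^2+b\|y\|^2+b\|y^+\|^2$, we obtain

$$
\mathcal E_{k+1}^2-\mathcal E_k^2+\Sigma+\|\Delta u\|_t^2+r\|\Delta y\|^2\le2\langle y^+,w\rangle-2\langle y,w^+\rangle.\tag{3.1}
$$

Let $\vartheta_i=\sqrt{bt_i}/(\sqrt{ra_i}+\sqrt{bt_i})$. Since $\vartheta u\in\mathcal U$ for $u\in\mathcal U$, we may define $w_2(u)=w(\vartheta u)$ and $w_1=w-w_2$. The definition of $\kappa$ says that $\sqrt{2s_i}\le\kappa(\sqrt{ra_i}+\sqrt{bt_i})$. Thus (2.1) gives

$$
\|w_1(u)\|^2\le\tfrac12\kappa^2r\|u\|_a^2,\qquad\|w_2(u)-w_2(u')\|^2\le\tfrac12\kappa^2b\|u-u'\|_t^2.\tag{3.2}
$$

Set $V_k=\mathcal E_k^2+2\langle y^k,w_1(u^k)-w_2(u^k)\rangle$. Because $r+b=1$ and $a_i+t_i\le1$, relation (3.2) and the Cauchy–Schwarz inequality imply $\|w_1(u)-w_2(u)\|\le\kappa\|u\|/\sqrt2$. Therefore

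$$
(1-\kappa/\sqrt2)\,\mathcal E_k^2\le V_k\le(1+\kappa/\sqrt2)\,\mathcal E_k^2.\tag{3.3}
$$

In terms of $V_k$, inequality (3.1) reads

$$
V_{k+1}-V_k+\Sigma+\|\Delta u\|_t^2+r\|\Delta y\|^2\le2\langle\Delta y,w_1+w_1^+\rangle-2\langle y+y^+,w_2^+-w_2\rangle .
$$

By (3.2), the first term on the right is at most $r\|\Delta y\|^2+\kappa^2(\|u\|_a^2+\|u^+\|_a^2)$. The second is at most $\|\Delta u\|_t^2+\kappa^2b(\|y\|^2+\|y^+\|^2)$. Hence

$$
V_{k+1}-V_k\le-(1-\kappa^2)\Sigma\le-(1-\kappa)\gamma_0(V_k+V_{k+1}).
$$

It follows that $V_{k+1}\le e^{-2(1-\kappa)\gamma_0}V_k$, and (3.3) completes the proof. □

Theorem 3.1 applies whenever Theorem 3.5 of [10] gives a contraction. To see this, let $\bar L=L+L'+\nu$. Then $L_\Phi^2=(\bar L+M)^2+(M+\epsilon)^2\ge2M^2+2\bar L\epsilon$. By (1.3), both $1/\alpha_i$ and $1/\tau$ exceed $M^2/\mu+\max\{\bar L,\epsilon\}$, so $\kappa<1/\sqrt2$. The conclusion is a geometric error bound, and it does not assert that the Euclidean error decreases at every step.

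The choice $\tau=1/(2\epsilon)$ and $\alpha_i=1/(\bar L+8M^2/\epsilon)$ gives $\kappa\le1/2$. The error is then halved every $O(\bar L/\nu+M^2/(\nu\epsilon))$ iterations, which is the order found in [12] for unconstrained problems. For the relation $\epsilon=\nu^3$ suggested in [10], this is $O(\nu^{-4})$, while the bound of [10] gives at best the order $\nu^{-6}$.

## 4. The Exact Steplength Region.

This section contains the main result. Section 4.1 constructs the stability multipliers. Section 4.2 records the inequalities that they generate along a trajectory. Section 4.3 proves the rate, and Section 4.4 proves the converse.

### 4.1. Construction of the multipliers.

Write $\zeta=e^{\mathrm i\omega}$ for $\omega\in[-\pi,\pi]$. By a *stability multiplier* we mean a function $\Lambda(\omega)=1-\sum_{j\in\mathbb Z}c_j\zeta^j$ with summable coefficients $c_j\ge0$. We let $\mathsf m_0(\Lambda)=\sum_jc_j$ and $\mathsf m_2(\Lambda)=\sum_jj^2c_j$. For complex vectors $u,y,w,g$, complex scalars $\Lambda,\Gamma$ and a real scalar $\Psi$, define

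$$
\begin{aligned}
\mathcal Q(\Lambda,\Gamma,\Psi)=\operatorname{Re}\Big\{&\langle(\zeta-p)u,\zeta\Lambda u\rangle+\langle(\zeta-r)y,\zeta\bar\Lambda y\rangle+\langle y,(\Gamma-\bar\zeta\Lambda)w\rangle\\
&+\langle A^Ty+g,(\zeta\Lambda-\Gamma)u\rangle\Big\}+\Psi\big(\|w\|^2-\|u\|_s^2\big).
\end{aligned}
$$

This expression is real-linear in $(\Lambda,\Gamma,\Psi)$. In the next lemma, $p,r,s,A$ are arbitrary data with the stated properties.

**Lemma 4.1.** *There is an absolute constant $c_1>0$ with the following property. Let $\delta\in(0,1)$, $0<b\le\eta\le c_1\delta^3$ and $r=1-b$. Let $1-\eta\le p_i\le1$ and $0\le s_i\le1-p_ir$, and let $A$ be a real matrix with $\|Au\|\le\|u\|_s$ for all $u$. Then there are stability multipliers $\Lambda,\Gamma,\Psi$, the last with even coefficients, such that*

$$
\mathsf m_0(\Lambda),\mathsf m_0(\Gamma)\le\frac\delta{100},\qquad\mathsf m_2(\Lambda),\mathsf m_2(\Gamma)\le\frac C{\sqrt b},\qquad\mathsf m_0(\Psi)=1,\qquad\mathsf m_2(\Psi)\le\frac Cb,\tag{4.1}
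$$

*and, for all $\omega$ and all $u,y,w,g$,*

$$
\mathcal Q(\Lambda,\Gamma,\Psi)\ge-\Big(\frac12+\frac\delta8\Big)\|g\|^2.\tag{4.2}
$$

*Proof.* We interpolate between a triple suited to low frequencies and the triple $(1,1,1)$. A positive factor then corrects the signs of the coefficients.

*Step 1 (construction).* By Lemma 7.1(a), we can fix a smooth even function $\varphi$ with nonnegative Fourier transform such that $\varphi(0)=1$ and $0\le\varphi(t)\le\max\{0,1-3t^2\}$. Fix also a smooth even $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

Let $\omega_1=c_2\delta$. We choose the absolute constant $c_2\le1/2$ first, and then take $c_1$ small in terms of $c_2$. In particular, $\sqrt b\le\omega_1$. Define

$$
\chi=\chi_0(\omega/\omega_1),\qquad\xi=\omega^2/b,\qquad\varphi_b=\varphi(\omega/\sqrt b),\qquad h=1-(1-\xi)\varphi_b,
$$

$$
\Theta=1-\mathrm i\,\frac{1-bh-\cos\omega}{\sin\omega},\qquad E_1=\chi(\Theta-1),\qquad E_2=\chi(\zeta\Theta-1).\tag{4.3}
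$$

We use $\Theta$ only for $|\omega|\le2\omega_1$, with $\Theta(0)=1$. By Lemma 7.1(b), the Fourier coefficients $E_{1,j}$ and $E_{2,j}$ are real, and the even sequence $Q_j=|E_{1,j}|+|E_{1,-j}|+|E_{2,j}|+|E_{2,-j}|$ satisfies

$$
q\triangleq\sum_jQ_j\le C\omega_1,\qquad\sum_jj^2Q_j\le C/\sqrt b .
$$

Choose $c_2$ so that $q\le\delta/400$. Let $P=Q+Q*Q+Q*Q*Q+\cdots$, where $*$ denotes convolution. Then $P$ is even and nonnegative, $P=Q+P*Q$, and $\sum_jP_j\le2q$. Since $Q$ is even,

$$
\sum_jj^2P_j=\sum_{l\ge1}lq^{l-1}\sum_jj^2Q_j\le C/\sqrt b .
$$

Put $R(\omega)=1-\sum_jP_j\zeta^j$. This function is real, and $|R-1|\le\delta/100$. Define

$$
\Lambda=R(1+E_1),\qquad\Gamma=R(1+E_2),\qquad\Psi=R-R(0)\varphi_b .
$$

The coefficient sequence of $1-\Lambda$ is $P-(E_1-P*E_1)$. It lies between $0$ and $2P$, because $|E_1-P*E_1|\le Q+P*Q=P$ termwise. The same argument applies to $\Gamma$. The Fourier coefficients of $\varphi_b$ are even and nonnegative, with sum $1$ and second moment $|\varphi''(0)|/b$. Hence all three functions are stability multipliers, and (4.1) holds.

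*Step 2 (low frequencies).* Let $0<|\omega|\le2\omega_1$, $v=|\zeta-1|^2$ and $\psi=\Psi/R$. We claim that $\mathcal Q(\Theta,\zeta\Theta,\psi)\ge0$.

For small $c_1$, we have $0\le R-R(0)\le\frac12\omega^2\sum_jj^2P_j\le\xi R$. Since $1-\psi=\varphi_bR(0)/R$, it follows that

$$
0\le1-\varphi_b=h-\xi\varphi_b\le\psi\le h\le1.\tag{4.4}
$$

The definition of $\Theta$ gives $\operatorname{Re}(\zeta\Theta)=1-bh$ and $\operatorname{Re}(\zeta\bar\Theta)=2\cos\omega-1+bh$. Therefore

$$
\mathcal Q(\Theta,\zeta\Theta,\psi)\ge\sum_i\big(1-p_i(1-bh)-\psi s_i\big)\|u_i\|^2+D\|y\|^2-2\sqrt B\,\|y\|\|w\|+\psi\|w\|^2,
$$

where

$$
D=b+rv-rbh\ge0,\qquad B=|\Theta\sin\omega|^2=b^2h^2+(1-bh)v .
$$

The coefficient of $\|u_i\|^2$ is nonnegative for every user, because

$$
1-p_i(1-bh)=h(1-p_ir)+(1-h)(1-p_i)\ge hs_i\ge\psi s_i .
$$

It remains to show that $\psi D\ge B$. Using $r+b=1$, we find $hD-B=(1-h)(bh-v)$. By (4.4),

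$$
\psi D-B\ge\varphi_b\big[(1-\xi)(bh-v)-\xi D\big].
$$

Wherever $\varphi_b>0$, we have $\xi\le1/3$, $h\ge1-\varphi_b\ge3\xi$ and $v\le b\xi$. Thus $(1-\xi)(bh-v)\ge\frac43b\xi$ and $D\le b+v\le\frac43b$. This proves the claim.

*Step 3 (high frequencies).* Let $\omega_1\le|\omega|\le\pi$ and $\beta=(\frac12+\frac\delta8)/(1+\frac\delta{100})$, so that $\frac1{4\beta}\le\frac12-\frac\delta{12}$. We claim that $\mathcal Q(1,1,1)\ge-\beta\|g\|^2$.

The first two terms of $\mathcal Q(1,1,1)$ sum to at least $\frac12(1-\eta)v(\|u\|^2+\|y\|^2)$. Since $s_i\le2\eta$, the remaining terms satisfy

$$
\begin{aligned}
\operatorname{Re}\langle y,(1-\bar\zeta)w\rangle+\|w\|^2&\ge-\tfrac v4\|y\|^2,\\
\operatorname{Re}\langle g,(\zeta-1)u\rangle+\beta\|g\|^2&\ge-\big(\tfrac12-\tfrac\delta{12}\big)v\|u\|^2,\\
\operatorname{Re}\langle A^Ty,(\zeta-1)u\rangle-\|u\|_s^2&\ge-\tfrac v8\|y\|^2-6\eta\|u\|^2 .
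\end{aligned}
$$

Consequently,

$$
\mathcal Q(1,1,1)+\beta\|g\|^2\ge\Big[\Big(\frac\delta{12}-\frac\eta2\Big)v-6\eta\Big]\|u\|^2+\Big(\frac18-\frac\eta2\Big)v\|y\|^2 .
$$

Here $v\ge4c_2^2\delta^2/\pi^2$ and $\eta\le c_1\delta^3$, so the right side is nonnegative for small $c_1$.

*Step 4 (combination).* We have $\psi=1$ wherever $\chi<1$. By linearity,

$$
\mathcal Q(\Lambda,\Gamma,\Psi)=R\big[\chi\,\mathcal Q(\Theta,\zeta\Theta,\psi)+(1-\chi)\,\mathcal Q(1,1,1)\big]\ge-R\beta\|g\|^2 .
$$

This gives (4.2) for $\omega\ne0$, and continuity gives it at $\omega=0$. □

### 4.2. Properties of the iterates.

Let $g^k=G^k-A^Ty^k$. Its blocks are

$$
g_i^k=\sqrt{\alpha_i}\,\big(\nabla_{x_i}\mathcal L(x^k,\lambda^k)-\nabla_{x_i}\mathcal L(x^*,\lambda^k)\big).
$$

We extend the trajectory $(z^k)_{k\ge1}$ to all integers by putting $z^*$ at every index $k\le0$. Thus $u^k,y^k,w^k,G^k,g^k,n^k,\tilde n^k$ vanish for $k\le0$, and all these sequences are bounded. The symbol $\mathcal E_0$ continues to denote the true initial error.

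Call a bounded real array $(T_{kl})_{k,l\in\mathbb Z}$ *admissible* if there are numbers $\sigma_k,\sigma_k'\ge0$ such that $T_{kl}\le\sigma_k+\sigma_l'$ for all $k,l$, with equality when $k=l$.

**Lemma 4.2.** *Under Assumptions 1–3, the arrays*

$$
\langle n^k,u^l\rangle,\qquad\langle\tilde n^k,y^l\rangle,\qquad\langle su^k,u^l\rangle-\langle w^k,w^l\rangle,\qquad\langle G^k,u^l\rangle-\langle y^k,w^l\rangle
$$

*are admissible. The last one satisfies $\|g^k\|^2\le\alpha_{\max}(L+2L')\,T_{kk}$.*

*Proof.* For the first array, take $\sigma_k=\langle\pi^k,u^k\rangle$ and $\sigma_l'=-\langle\pi^*,u^l\rangle$, with $\pi^k=\pi^*$ for $k\le0$. The second is treated in the same way. For the third, (2.1) allows $\sigma_k=\sigma_k'=T_{kk}/2$.

The fourth array equals $\langle G^k,u^l\rangle-\phi_k(u^l)+F(u^l)$. By convexity of $\phi_k$, we may take

$$
\sigma_k=\langle G^k,u^k\rangle-\phi_k(u^k)=\mathcal B_{\mathcal L(\cdot,\lambda^k)}(x^*,x^k),\qquad\sigma_l'=F(u^l).
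$$

It follows that $T_{kk}\ge T'+T''$, where $T'=\mathcal B_f(x^*,x^k)+\mathcal B_f(x^k,x^*)$ and $T''=\mathcal B_{(\lambda^k)^Td}(x^*,x^k)$. A convex function $\phi$ whose gradient is $\ell$-Lipschitz on $\mathbb R^n$ satisfies $\|\nabla\phi(x')-\nabla\phi(x)\|^2\le2\ell\,\mathcal B_\phi(x',x)$ [14, Theorem 2.1.5]. Hence $\|g^k\|\le\sqrt{\alpha_{\max}}\,(\sqrt{LT'}+\sqrt{2L'T''})$, and the Cauchy–Schwarz inequality gives the result. □

The next lemma is a variant of the weighted Zames–Falb inequalities in [5, 19]. We use a weight that decays on both sides of a chosen index, in the spirit of [4]. This makes all sums converge before any stability is known.

**Lemma 4.3.** *Let $\rho\in(0,1)$, $K\in\mathbb Z$ and $\theta_k=\rho^{|k-K|}$, and let $\theta'$ be any translate of $\theta$. Let $(c_j)$ be nonnegative and finitely supported, and set $\mathsf m_\rho=\max\{\sum_jc_j\rho^j,\sum_jc_j\rho^{-j}\}$. Then every admissible array satisfies*

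$$
\sum_k\theta_k'\Big(\theta_kT_{kk}-\sum_jc_j\theta_{k+j}T_{k,k+j}\Big)\ge(1-\mathsf m_\rho)\sum_k\theta_k'\theta_kT_{kk}.
$$

*Proof.* For all $j$, we have $\theta_{k+j}\le\theta_k\rho^j$ if $k\ge K$, and $\theta_{k+j}\le\theta_k\rho^{-j}$ if $k\le K$. Thus $\sum_jc_j\theta_{k+j}\le\mathsf m_\rho\theta_k$, and likewise $\sum_jc_j\theta'_{l-j}\le\mathsf m_\rho\theta_l'$. Using $T_{k,k+j}\le\sigma_k+\sigma'_{k+j}$, we get

$$
\sum_{k,j}c_j\theta_k'\theta_{k+j}T_{k,k+j}\le\mathsf m_\rho\sum_k\theta_k'\theta_k(\sigma_k+\sigma_k')=\mathsf m_\rho\sum_k\theta_k'\theta_kT_{kk}.\qquad\square
$$

### 4.3. Convergence of the primal-dual method.

We can now prove the main theorem.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and suppose that*

$$
\alpha_i(L+2L')\le2-\delta,\qquad\alpha_i\nu_i\le c_0\delta^3\quad(i=1,\dots,N),\qquad\tau\epsilon\le c_0\delta^3.\tag{4.5}
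$$

*If (1.5) holds, then $\gamma\triangleq1-\rho_*>0$, and the iterates of (1.2) satisfy*

$$
\mathcal E_k\le\frac{20}{\delta\gamma}\,\big(1-(1-\delta)\gamma\big)^k\,\mathcal E_0\qquad\text{for all }k\ge0 .
$$

*Proof.* Let $\eta=c_0\delta^3$, with $c_0\le\min\{c_1,1/100\}$. Multiplying (1.5) by $\alpha_i\tau$ gives $p_ir+s_i<1$. Hence $0<\gamma\le\eta$.

*Step 1 (choice of multipliers).* Put $\rho=\rho_*+\delta\gamma$ and $\rho_0=\rho_*+\delta\gamma/2$, and define

$$
\hat p=p/\rho_0,\qquad\hat r=r/\rho_0,\qquad\hat s=s/\rho_0^2,\qquad\hat A=A/\rho_0,\qquad\hat b=1-\hat r .
$$

By (1.4) and (2.1), these data satisfy the hypotheses of Lemma 4.1. Moreover, $\hat b\ge\delta\gamma/2$ and $\hat s_i\le2\eta$. From now on, $\mathcal Q$ refers to these data.

Let $\Lambda_0,\Gamma_0,\Psi_0$ be the multipliers supplied by the lemma. Obtain $\Lambda,\Gamma,\Psi$ from them by deleting the coefficients with $|j|>1/\gamma$. By (4.1), uniformly in $\omega$,

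$$
|\Lambda-\Lambda_0|+|\Gamma-\Gamma_0|\le\frac{C\gamma^2}{\sqrt{\hat b}}\le C\gamma\sqrt{\frac\eta\delta},\qquad|\Psi-\Psi_0|\le\frac{C\gamma^2}{\hat b}\le\frac{C\gamma}\delta.\tag{4.6}
$$

For $|j|\le1/\gamma$, we have $\rho^{-|j|}\le4$ and $\cosh(j\log\rho)\le1+Cj^2\gamma^2$. Since the coefficients of $\Psi$ are even, the quantities in Lemma 4.3 satisfy

$$
\mathsf m_\rho(\Lambda),\ \mathsf m_\rho(\Gamma)\le\delta/25,\qquad\mathsf m_\rho(\Psi)\le1+C\gamma/\delta.\tag{4.7}
$$

Let $S$ be the shift $(SU)^k=U^{k+1}$ on $\ell^2(\mathbb Z)$. We let each multiplier act on sequences by substituting $S$ for $\zeta$. The adjoint $\Lambda^*$ has symbol $\bar\Lambda$ and the same value of $\mathsf m_\rho$ as $\Lambda$. Inner products and norms of sequences are those of $\ell^2(\mathbb Z)$.

*Step 2 (the weighted recursion).* Fix $K\ge1$ and let $\theta_k=\rho^{|k-K|}$. Define the square-summable sequences

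$$
U^k=\theta_ku^k,\qquad Y^k=\theta_ky^k,\qquad W^k=\theta_kw^k/\rho_0,\qquad H^k=\theta_kg^k/\rho_0,\qquad Z=(U,Y).
$$

Note that $\|W\|^2\le\langle\hat sU,U\rangle\le2\eta\|U\|^2$. Multiplying (2.2) by $\theta_k/\rho_0$, we obtain for $k\ne0$

$$
\begin{aligned}
(1+e_k)U^{k+1}-\hat pU^k+\hat A^TY^k+H^k+\theta_kn^{k+1}/\rho_0&=0,\\
(1+e_k)Y^{k+1}-\hat rY^k-W^k+\theta_k\tilde n^{k+1}/\rho_0&=0.
\end{aligned}\tag{4.8}
$$

Here $1+e_k=\theta_k/(\rho_0\theta_{k+1})$ equals either $\rho/\rho_0$ or $1/(\rho\rho_0)$. Thus $\delta\gamma/2\le e_k\le3\gamma$.

At $k=0$, the left sides of (4.8) form the vector $\rho^K\rho_0^{-1}(u^1+n^1,\,y^1+\tilde n^1)$. By (2.2), the pair in parentheses equals $(pu-A^Ty-g,\ ry+w)$ evaluated at the true initial point. Its norm is at most $4\mathcal E_0$, by (2.1) and $\|g\|\le\alpha_{\max}(L+L')\|u\|\le2\|u\|$.

Pair the first left side of (4.8) with $(S\Lambda U)^k$ and the second with $(S\Lambda^*Y)^k$. Let $J$ be the sum of these pairings over $k\in\mathbb Z$. Only $k=0$ contributes, so

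$$
J\le5\rho^K\mathcal E_0\|Z\|.\tag{4.9}
$$

*Step 3 (a lower bound for $J$).* Since $\|\Lambda-I\|\le\delta/100$, the terms containing $e_k$ contribute at least

$$
\Big(\frac{\delta\gamma}2-\frac{3\gamma\delta}{100}\Big)\|Z\|^2\ge\frac{\delta\gamma}3\|Z\|^2 .
$$

The terms containing $n^{k+1}$ and $\tilde n^{k+1}$ have nonnegative sums. This follows from Lemmas 4.2 and 4.3 with $\theta_k'=\theta_{k-1}$, together with (4.7). Applying Lemma 4.3 with $\theta'=\theta$ to the other two arrays gives

$$
\langle W,\Psi W\rangle-\langle\hat sU,\Psi U\rangle\le\frac{C\eta\gamma}\delta\|U\|^2,
$$

$$
\langle\hat A^TY+H,\Gamma U\rangle-\langle Y,\Gamma W\rangle\ge\frac{(1-\delta/25)\rho_0}{2-\delta}\|H\|^2\ge\Big(\frac12+\frac\delta5\Big)\|H\|^2 .
$$

The last inequality uses $\rho_0\ge1-\delta/100$.

In the pairing with $\hat A^TY+H$, write $S\Lambda=\Gamma+(S\Lambda-\Gamma)$. Also note that $\langle W,S\Lambda^*Y\rangle=\langle Y,S^{-1}\Lambda W\rangle$. The preceding estimates and Parseval's identity then yield

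$$
J\ge\frac{\delta\gamma}3\|Z\|^2+\Big(\frac12+\frac\delta5\Big)\|H\|^2-\frac{C\eta\gamma}\delta\|U\|^2+\frac1{2\pi}\int_{-\pi}^\pi\mathcal Q(\Lambda,\Gamma,\Psi)\,d\omega .
$$

Here $\mathcal Q$ is evaluated at the Fourier transforms of $U,Y,W,H$, the first being $\sum_kU^k\zeta^{-k}$. By (4.2), (4.6) and linearity, the last term is at least

$$
-\Big(\frac12+\frac\delta8\Big)\|H\|^2-C\gamma\sqrt{\frac\eta\delta}\,\big(\|Z\|^2+\|H\|^2\big)-\frac{C\eta\gamma}\delta\|U\|^2 .
$$

We have $\sqrt{\eta/\delta}=\sqrt{c_0}\,\delta$ and $\eta/\delta\le c_0\delta$. For a sufficiently small absolute constant $c_0$, we conclude that $J\ge\frac14\delta\gamma\|Z\|^2$.

Combining this with (4.9) and $\theta_K=1$ gives $\mathcal E_K\le\|Z\|\le20\rho^K\mathcal E_0/(\delta\gamma)$. Since $K\ge1$ was arbitrary and the case $k=0$ is immediate, the proof is complete. □

### 4.4. Sharpness.

The converse needs only affine data and scalar decisions. In the examples below, $\mathcal D$ may be any interval $[0,\bar\lambda]$ allowed by Assumption 1, including the one constructed from a Slater point in [10].

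**Proposition 4.5.** *Fix $L,L'\ge0$, $M>0$ and positive parameters with $\alpha_i\nu_i\le1$ and $\tau\epsilon\le1$. There are a problem satisfying Assumptions 1–3 and an initial point such that $\limsup_k\mathcal E_k^{1/k}\ge\rho_*$ if $\rho_*<1$, and $\mathcal E_k\not\to0$ if $\rho_*\ge1$.*

*Proof.* We take $m=1$. Unless stated otherwise, each user has the set $[-1,1]$ and starts at $0$.

*Case 1 ($\rho_*=p_i$ for some $i$).* Let $f=0$, $d=-1$ and $x_i^0=1$. Then $z^*=0$ and $x_i^k=p_i^k$.

*Case 2 ($\rho_*=r$).* Let $X_1=[-1,0]$, $f=-x_1$ and $d=Mx_1$. Then $z^*=0$ and $[0,1/M]\subseteq\mathcal D$. Starting from $x^0=0$ and $\lambda^0=1/M$, we get $x^k=0$ and $\lambda^k=r^k/M$.

*Case 3 (neither of the above).* There is a user $i$ with $\rho_*^2=p_ir+s_i>\max\{p_i,r\}^2$. Let $X_i=[-2\epsilon/M,2\epsilon/M]$, $f=-Mx_i$ and $d=Mx_i+\epsilon$. The optimal multiplier in Assumption 1 is $1+\nu_i\epsilon/M^2$. Hence the saddle point $z^*=(0,1)$ is interior to $X\times\mathcal D$. One iteration multiplies $(u_i,y)$ by

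$$
\begin{pmatrix}p_i&-\sqrt{s_i}\\ \sqrt{s_i}&r\end{pmatrix}
$$

and projects the result onto a rectangle that has the origin in its interior. The matrix has nonreal eigenvalues of modulus $\rho_*$, so a nonzero point is never mapped to zero.

Start from any $(u_i,y)\ne0$. If $\mathcal E_k\not\to0$, both assertions hold. If $\mathcal E_k\to0$, the projection is eventually inactive, and $\mathcal E_k/\rho_*^k$ is bounded away from zero. This forces $\rho_*<1$ and gives the asserted rate. □

For fixed $L,L',M$ and fixed algorithm parameters, let $\rho_{\rm wc}$ be the supremum of $\limsup_k\mathcal E_k^{1/k}$ over all problems satisfying Assumptions 1–3 and all initial points. Theorem 4.4 and Proposition 4.5 give the following characterization.

**Corollary 4.6.** *Let (4.5) hold for some $\delta\in(0,1)$. Method (1.2) converges to $z^*$ for every problem satisfying Assumptions 1–3 and every initial point if and only if (1.5) holds. In that case,*

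$$
(1-\delta)(1-\rho_*)\le1-\rho_{\rm wc}\le1-\rho_* .
$$

The estimate is uniform up to the boundary of (1.5). It does not depend on the number of users, on the dimensions, or on the ratios between steplengths. For affine constraints, the constant 2 in (4.5) is also optimal. Indeed, for $f=\frac L2x_i^2$ and $d=-1$, the unprojected update multiplies $x_i$ by $1-\alpha_i(L+\nu_i)$.

## 5. Case Study.

We examine two instances analytically. The first compares the admissible steplengths with those of [10]. The second shows the role of the smallness requirement.

### 5.1. Small regularization.

Let $L=M=1$, $L'=0$ and $\nu_i=\epsilon=\nu$. Then $L_\Phi^2>5$. By (1.3), the theorem of [10] requires all steplengths to be below $2\nu/5$, and the user steplengths to agree within a factor $1+\nu/\sqrt5$.

Now take $\delta=1/2$, $\nu\le c_0/12$ and $\tau\le\nu/2$, and let Assumption 3 hold. Conditions (4.5) and (1.5) are then satisfied for every choice of $\alpha_1,\dots,\alpha_N\in(0,3/2]$. The range available to each user does not shrink as $\nu\to0$.

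### 5.2. A periodic orbit under large regularization.

We follow the technique of cycling over roots of unity from [6]. Let $N=1$, $n=m=2$, and

$$
\alpha_1=\tau=\epsilon=1,\qquad\nu_1=1/10,\qquad M^2=4/5,\qquad L=5/4,\qquad L'=0 .
$$

Then $\rho_*=9/10$ and $\alpha_1(L+2L')<2$. Identify $\mathbb R^2$ with $\mathbb C$, and put $x^k=\mathrm i^k$ and $v^k=(0.9-0.2\,\mathrm i)\,x^k$.

By the interpolation theorem [15, Theorem 4], a convex function $f_0$ on $\mathbb R^2$ with $L$-Lipschitz gradient, $f_0(x^k)=0$ and $\nabla f_0(x^k)=v^k$ exists if and only if

$$
(v^k)^T(x^l-x^k)+\tfrac1{2L}\|v^l-v^k\|^2\le0\qquad\text{for all }k,l .
$$

For $l-k\equiv1,2,3\pmod4$, the left side equals $-0.42$, $-0.44$ and $-0.02$, respectively. So $f_0$ exists.

With $\mathbf 1=(1,1)^T$, let $f(x)=f_0(x)-M\mathbf 1^Tx$, $d(x)=Mx+\mathbf 1$ and $X=[-2,2]^2$. The point $-2\cdot\mathbf 1$ is a Slater point. Take any $\mathcal D$ that is allowed by Assumption 1 and contains $[0,2]^2$, and set $\lambda^k=\mathbf 1+Mx^{k-1}$. Then $\lambda^{k+1}=d(x^k)$ and

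$$
x^k-\big(\nabla f(x^k)+M\lambda^k+\nu_1x^k\big)=0.9\,x^k-v^k-0.8\,x^{k-1}=x^{k+1}.
$$

Thus (1.2) has an orbit of period four, although (1.5) holds. The bounds on $\alpha_i\nu_i$ and $\tau\epsilon$ in (4.5) therefore cannot both be removed.

## 6. Summary and conclusions.

We have studied which independently chosen constant steplengths and regularization parameters make the method of [10] converge to its regularized saddle point. The findings are as follows.

(1) *Exact region and rate.* With globally Lipschitz gradients and under (4.5), convergence on all problems is equivalent to the $N$ separate inequalities (1.5). The worst-case gap $1-\rho_{\rm wc}$ equals $1-\rho_*$ within a factor $1-\delta$.

(2) *Explicit condition.* Under the original assumptions, Theorem 3.1 covers the contraction region of [10, Theorem 3.5] and places no bound on steplength ratios. When $\alpha_i(L+L'+\nu_i)\le1/2$ and $\tau\epsilon\le1/2$, it applies as soon as $4M^2<\nu_i/\tau+\epsilon/\alpha_i$ for all $i$. By Proposition 4.5, this is within a factor 2 in $M$ of a necessary condition.

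We have not computed $c_0$, and our proof would give a small value. The largest range of $\alpha_i\nu_i$ and $\tau\epsilon$ on which (1.5) remains exact is open. So is the question of whether $2L'$ can be replaced by $L'$ in (4.5).

## 7. Appendix.

**Lemma 7.1.** *(a) There is a smooth even function $\varphi$ with nonnegative Fourier transform such that $\varphi(0)=1$ and $0\le\varphi(t)\le\max\{0,1-3t^2\}$.*

*(b) If $0<\sqrt b\le\omega_1\le1/2$, then the functions $E_1,E_2$ in (4.3) have real Fourier coefficients, and*

$$
\sum_j|E_{l,j}|\le C\omega_1,\qquad\sum_jj^2|E_{l,j}|\le C/\sqrt b\qquad(l=1,2).
$$

*Proof.* (a) Let $\varphi_0$ be the convolution with itself of an even, nonnegative, smooth, compactly supported function of unit $L^2$ norm. Then $\varphi_0$ and its Fourier transform are nonnegative. Also $\varphi_0(0)=1$, $\varphi_0''(0)<0$, and $\varphi_0(t)<1$ for $t\ne0$. By compactness, there is $\sigma>0$ such that $\varphi_0(t)\le1-\sigma t^2$ on the support of $\varphi_0$. Take $\varphi(t)=\varphi_0(t\sqrt{3/\sigma})$.

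(b) The coefficients are real because $E_l(-\omega)=\overline{E_l(\omega)}$. Say that a smooth periodic function $E$ has *scale* $\sigma\in(0,1]$ if

$$
|E^{(k)}(\omega)|\le C\sigma^2(\sigma+|\omega|)^{-1-k}\qquad\text{for }|\omega|\le\pi,\quad 0\le k\le3 .
$$

Such a function satisfies $\|E\|_{L^2}^2+\sigma^6\|E'''\|_{L^2}^2\le C\sigma^3$. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients $\hat E_j$ obey

$$
\sum_j(1+\sigma^2j^2)|\hat E_j|\le\Big(\sum_j\frac1{1+\sigma^2j^2}\Big)^{1/2}\Big(\sum_j(1+\sigma^2j^2)^3|\hat E_j|^2\Big)^{1/2}\le C\sigma.\tag{7.1}
$$

From (4.3),

$$
E_1=-\mathrm i\chi\tan(\omega/2)+\mathrm i\chi\,\frac{bh}{\sin\omega},\qquad E_2=\chi(\zeta-1)+\zeta E_1 .
$$

The functions $\chi\tan(\omega/2)$ and $\chi(\zeta-1)$ are supported in $|\omega|\le2\omega_1$, and their $k$th derivatives are bounded by $C\omega_1^{1-k}$. So they have scale $\omega_1$.

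For the remaining term, let $h_1(t)=\big(1-(1-t^2)\varphi(t)\big)/t$. This function is smooth and equals $1/t$ for $|t|\ge1$. Hence $|h_1^{(k)}(t)|\le C(1+|t|)^{-1-k}$ for $k\le3$. We have

$$
\chi\,\frac{bh}{\sin\omega}=\sqrt b\;h_1\!\Big(\frac\omega{\sqrt b}\Big)\cdot\frac{\chi\,\omega}{\sin\omega}.
$$

On the support of $\chi$, the $k$th derivative of the last factor is at most $C\omega_1^{-k}\le C(\sqrt b+|\omega|)^{-k}$. By the Leibniz rule, the product has scale $\sqrt b$.

Apply (7.1) to these three functions. Since $\sqrt b\le\omega_1$, and multiplication by $\zeta$ only shifts the coefficients by one place, the stated bounds follow. □
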